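\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\Uad{\mathsf{U}_{\rm ad}}
\def\err{{\rm err}}
\def\dist{{\rm dist}}
\def\eps{\varepsilon}

\title{Error estimates uniform in the control cost\\
for energy norm tracking with box constraints and $BV$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Box constrained distributed control of the Poisson equation is considered, with
the state tracked in the energy norm and a control cost $\alpha\in[0,1]$. The
domain is a convex polygon or a box of dimension at most three, the data are
bounded and of bounded variation, and the control bounds are uniformly separated.
The state is discretized by linear elements on an arbitrary quasi-uniform mesh,
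and the control variationally. If the discrete problem is solved with the cost
$\max\{\alpha,h^2\}$, then its solution misses the minimal value of the exact cost
functional by $O(h^3)$ and the optimal control by $O(h^{1/2})$ in $L^2$, uniformly
in $\alpha$. Both orders are sharp. Nothing is assumed of the active set, and no
discrete maximum principle is used. If the cost is left unchanged, the order
$h^{1/2}$ holds for local averages of the discrete control, also for $\alpha=0$.
\end{abstract}

\section{Introduction}

This paper concerns the error quantity $\err^2(v)=J(v)-J(u)$, which Mali
\cite{Mali} introduced for optimal control problems with energy norm tracking. It
consists of the error of the state, the error of the control multiplied by the
control cost $\alpha$, and the derivative term $\langle J'(u),v-u\rangle$. In
\cite{Mali}, it is bounded from both sides for a fixed $\alpha>0$. Here, it is
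asked how small the quantity actually is for the control $u_h$ computed with
linear elements, and whether $u_h$ still converges when $\alpha$ vanishes.

The standard analysis of the variational discretization \cite{Hinze} gives
\begin{equation}\label{eq:old}
\err^2(u_h)\le C\min\{h^2,h^4/\alpha\},\qquad \|u-u_h\|_{L^2}\le Ch^2/\alpha
\end{equation}
(cf.\ \cite[Th.~28]{DH} and Remark \ref{re:old}), so that convergence of the
control is lost at $\alpha\approx h^2$. The known robust estimates for controls
\cite{DeH,Wachsmuth,DH,Jork} assume measure, source, or growth conditions on the
unknown solution. The quasi-best approximation results of \cite{GKVW} concern the
energy errors of the discrete state and adjoint state, which are of order $h$.
For $\alpha=0$, the present problem is dual to a two-phase obstacle problem
\cite{Weiss,BV,RV}, and the control is its Lagrange multiplier. With linear
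elements, the usual estimates for obstacle problems are of order $h$ for the
multiplier in $H^{-1}$ or in the $h$-weighted $L^2$-norm (see, e.g., \cite{BHL}),
and at best of order $h^2$ for the solution in $L^2$ (see, e.g., \cite{HKP}).
Neither implies that the multiplier converges in $L^2$.

The main result (Theorem \ref{th:main}) is the estimate
\[
\err^2(u_h)\le Ch^3,\qquad \|u-u_h\|_{L^2}\le Ch^{1/2},\qquad 0\le\alpha\le1,
\]
where $u_h$ is computed with the cost $\max\{\alpha,h^2\}$. It holds for the
Poisson equation on convex polygons and on boxes of dimension at most three, for
quasi-uniform meshes, bounded $BV$ data, and uniformly separated box constraints.
The optimal control may have bang-bang, singular, and degenerate parts. Theorem
\ref{th:pure} treats the discrete problem with the unchanged cost.

Section \ref{se:mod} fixes the setting. In Section \ref{se:est}, the derivative
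term is used as a weighted $L^2$-norm of the control error. The main step (Theorem
\ref{th:weight}) is to show that this weight degenerates only on a set which
carries little of the Hessian of $y^d-y(u)$. Section \ref{se:ex} shows that the
orders are sharp and draws a consequence for the bounds of \cite{Mali}.

\section{Elliptic optimal control problem}\label{se:mod}

\subsection{Definitions}

Let $\Omega\subset\mathbb R^n$ be a convex polygon ($n=2$) or a rectangular box
($n\le3$), and let $\delta(x):=\dist(x,\partial\Omega)$. The inner product and the
norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, the norm of $L^2(E)$ is
$\|\cdot\|_E$, and $\|\chi\|_*:=\|\chi\|_{L^\infty(\Omega)}+|D\chi|(\Omega)$. Let
$G:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the inverse of $-\Delta$.

Consider a conforming simplicial mesh whose (closed) cells $T$ have diameter at
most $h\le1$ and contain a ball of radius $\gamma h$. The union of the cells
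meeting $T$ is $\omega_T$. The space $V_h\subset H^1_0(\Omega)$ is spanned by the
hat functions $\varphi_z$ of the interior nodes $z$. Nodal interpolation is
denoted by $I_h$ and the Ritz projection onto $V_h$ by $R_h$. Define
\[
\|\phi\|_{-1}:=\|\nabla G\phi\|,\qquad
\|\phi\|_{-1,h}:=\|\nabla R_hG\phi\|
=\sup_{0\ne\xi\in V_h}\frac{(\phi,\xi)}{\|\nabla\xi\|}.
\]
Positive constants $c$ and $C$ depend only on $\Omega$, $\gamma$, and the number
$M$ in \eqref{eq:data}. The $H^2$-regularity and the test function
$\xi=\sum_z(\phi,\varphi_z)\varphi_z$ give, respectively,
\begin{equation}\label{eq:neg}
\|\phi\|_{-1}\le\|\phi\|_{-1,h}+Ch\|\phi\|,\qquad
h^{2-n}\sum_z(\phi,\varphi_z)^2\le C\|\phi\|_{-1,h}^2 .
\end{equation}

Let $B_z$ be the largest ball centered at $z$ in the support of $\varphi_z$. Two
averaging operators are needed (cf.\ \cite{CN,Carstensen}),
\[
\pi_h\phi:=\sum_z\Big(\frac1{|B_z|}\int_{B_z}\phi\Big)\varphi_z,\qquad
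Q_h\phi:=\sum_z\frac{(\phi,\varphi_z)}{(1,\varphi_z)}\varphi_z .
\]
The mean of an affine function over $B_z$ is its value at $z$, and $n\le3$. Thus,
\begin{equation}\label{eq:pi}
\|q-\pi_hq\|_{L^\infty(T)}\le Ch^{2-n/2}\|D^2q\|_{\omega_T},\qquad
\forall q\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
The Poincar\'e inequality on the convex set $B=\Omega\cap B(x_0,r)$ reads
\begin{equation}\label{eq:poin}
\int_B\int_B|\chi(x)-\chi(y)|\,dx\,dy\le Cr^{n+1}|D\chi|(B).
\end{equation}
It implies
\begin{equation}\label{eq:bvapp}
\|\chi-\pi_h\chi\|+\|\chi-Q_h\chi\|+h\|\nabla\pi_h\chi\|\le Ch^{1/2}\|\chi\|_* .
\end{equation}
Indeed, the cells touching $\partial\Omega$ have total measure $O(h)$. On any
other cell both operators reproduce constants, so the local squared terms are
bounded by $Ch\|\chi\|_{L^\infty}|D\chi|(B)$, where $B\supset\omega_T$ and $r=3h$.

\subsection{Optimal control problem}

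Let $f\in L^2(\Omega)$, $y(v):=G(f+v)$, $\alpha\in[0,1]$, and
\begin{gather*}
J(v):=\|\nabla(y(v)-y^d)\|^2+\alpha\|v-u^d\|^2,\\
\Uad:=\{v\in L^2(\Omega)\,|\,\psi_-\le v\le\psi_+\text{ a.e.}\}.
\end{gather*}
The projection onto $\Uad$ is $\Pi v=\min\{\psi_+,\max\{\psi_-,v\}\}$. Let
$y^d\in H^1_0(\Omega)$ and $g:=-\Delta y^d-f$. Throughout the paper, it is assumed
that
\begin{equation}\label{eq:data}
\|g\|_*,\ \|u^d\|_*,\ \|\psi_\pm\|_*\le M,\qquad \psi_+-\psi_-\ge1/M .
\end{equation}
Since $J$ is strictly convex and $\Uad$ is bounded, there is a unique minimizer
$u\in\Uad$. Define
\[
w:=y^d-y(u)=G(g-u),\quad \chi:=u-u^d,\quad m:=w-\alpha\chi,\quad
\Theta:=\frac{u-\psi_-}{\psi_+-\psi_-}.
\]
Then $|\Delta w|\le2M$, $|w|\le C$, $|w-m|\le2M\alpha$, and $J'(u)=-2m$. The
optimality condition is
\begin{equation}\label{eq:opt}
\Theta=1\ \text{ a.e.\ on }\{m>0\},\qquad \Theta=0\ \text{ a.e.\ on }\{m<0\}.
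\end{equation}
For $\alpha>0$ it means that $u=\Pi(u^d+w/\alpha)$. Expanding $J$ at $u$ gives the
error identity of \cite{Mali} in the form
\begin{equation}\label{eq:err}
\err^2(v):=J(v)-J(u)=\|v-u\|_{-1}^2+\alpha\|v-u\|^2+2\int_\Omega|m||v-u|,
\quad\forall v\in\Uad .
\end{equation}

The discrete state is $y^h(v):=R_hy(v)$. For $\beta\ge0$, let $u_h^\beta$ be a
minimizer over $\Uad$ of
\[
J_h^\beta(v):=\|\nabla(y^h(v)-y^d)\|^2+\beta\|v-u^d\|^2
=\|v-g\|_{-1,h}^2+\beta\|v-u^d\|^2+{\rm const}.
\]
If $\beta>0$, it is unique and $u_h^\beta=\Pi(u^d+w_h/\beta)$, where
$w_h:=R_hG(g-u_h^\beta)\in V_h$. For every $\beta\ge0$, testing the discrete
variational inequality with $u$ shows that $\phi=u_h^\beta-u$ satisfies
\begin{equation}\label{eq:basic}
\|\phi\|_{-1,h}^2+\beta\|\phi\|^2\le(\phi,R_hw-\beta\chi).
\end{equation}

\begin{Remark}\label{re:old}
For $\beta=\alpha$, the right-hand side of \eqref{eq:basic} equals
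$(\phi,R_hw-w)-\int_\Omega|m||\phi|$, and $\|w-R_hw\|\le Ch^2$ leads to
\eqref{eq:old}.
\end{Remark}

\section{Estimates}\label{se:est}

\subsection{Estimates for the state equation}

The first tool is a weighted duality estimate. It combines the integration by
parts for convex domains \cite[Ch.~3]{Grisvard} with superapproximation \cite{NS}.

\begin{Proposition}\label{pr:dual}
Let $\rho\ge h$ have Lipschitz constant at most one. Then, for all
$\phi\in L^2(\Omega)$,
\[
|(\phi,w-R_hw)|\le Ch^2\|\rho^{-1}D^2w\|\big(\|\rho\phi\|+\|\phi\|_{-1}\big).
\]
\end{Proposition}
\begin{proof}
Let $p=G\phi$. Suppose first that $\phi$ and the convex domain are smooth. The
field $\Delta p\nabla p-D^2p\nabla p$ has the divergence $|\Delta p|^2-|D^2p|^2$.
Its normal component on the boundary is $\mathcal Hp_\nu^2\ge0$, where
$\mathcal H$ is the sum of the principal curvatures. Integration against $\rho^2$
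gives $\|\rho D^2p\|^2\le\|\rho\phi\|^2+C\|\rho D^2p\|\|\nabla p\|$. Hence,
\begin{equation}\label{eq:reilly}
\|\rho D^2p\|\le C(\|\rho\phi\|+\|\nabla p\|).
\end{equation}
Exhaustion by smooth convex domains and density extend \eqref{eq:reilly} to
$\Omega$ and $\phi\in L^2(\Omega)$.

The values of $\rho$ on any $\omega_T$ are comparable. The interpolant $\varpi$ of
$\rho^2$ at all nodes satisfies $c\rho^2\le\varpi\le C\rho^2$ and
$|\nabla\varpi|\le C\rho$. Let $\xi=I_hp-R_hp$. On each cell
$|D^2(\varpi\xi)|\le C\rho|\nabla\xi|$, so interpolation and inverse estimates give
\[
\nabla I_h(\varpi\xi)=\varpi\nabla\xi+\mathcal R,\qquad
\|\rho^{-1}\mathcal R\|\le C\|\xi\|.
\]
Inserting this into
$(\nabla\xi,\nabla I_h(\varpi\xi))=(\nabla(I_hp-p),\nabla I_h(\varpi\xi))$ yields
$\|\rho\nabla\xi\|\le C(\|\xi\|+h\|\rho D^2p\|)$. Moreover,
$\|\xi\|\le Ch\|\nabla p\|+Ch^2\|D^2p\|$. By \eqref{eq:reilly},
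\[
\|\rho\nabla(p-R_hp)\|\le Ch(\|\rho\phi\|+\|\phi\|_{-1}).
\]
The claim follows from $(\phi,w-R_hw)=(\nabla(p-R_hp),\nabla(w-I_hw))$.
\end{proof}

\subsection{Estimates for the optimal state}

The next proposition is classical in substance. For the first estimate, see
\cite{BK,BCM}, and for the second one, see \cite{Caffarelli,Weiss}. A proof is
included, because both are needed up to the boundary and uniformly in $\alpha$.

\begin{Proposition}\label{pr:bv}
It holds that $\|u\|_*+\|\chi\|_*+\|\Theta\|_*\le C$ and
\begin{equation}\label{eq:caff}
\int_{\{|\nabla w|\le t\}}|D^2w|^2\le Ct,\qquad\forall t>0 .
\end{equation}
\end{Proposition}
\begin{proof}
Let $\alpha>0$, so that $\Delta w=F(x,w):=\Pi(u^d+w/\alpha)-g$. Approximate
$\Omega$ from inside by smooth convex domains, approximate the data by smooth
functions with bounded norms $\|\cdot\|_*$, and mollify
$(a,b,s)\mapsto\min\{b,\max\{a,s\}\}$. The approximate problems have smooth
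solutions, and
\[
|F|\le C,\qquad F_w\ge0,\qquad|\nabla_xF|\le k(x),\qquad\textstyle\int k\le C .
\]
For $N=(t^2+|\nabla w|^2)^{1/2}$, direct computation gives
\[
\Delta N\ge\frac{t^2|D^2w|^2}{N^3}+F_w\frac{|\nabla w|^2}{N}-k,
\]
and on the boundary $N_\nu=w_\nu(\Delta w-\mathcal Hw_\nu)/N\le C$. Therefore,
\[
\int\frac{t^2|D^2w|^2}{N^3}+\int F_w\frac{|\nabla w|^2}{N}\le C .
\]
Letting $t\to0$ in the second integral shows that $\int|\nabla\Delta w|\le C$.

The approximate solutions are bounded in $H^1_0(\Omega)$ and have bounded
Laplacians. By compactness and uniqueness, they converge to $w$ in
$C^1_{\rm loc}$ and weakly in $H^2_{\rm loc}$. The bounds for the first integral
and for the variation of $\Delta w=u-g$ persist by lower semicontinuity, and they
imply the claims. They persist also as $\alpha\to0$, since by \eqref{eq:err} the
optimal controls for the costs $\alpha$ and $0$ differ by $O(\sqrt\alpha)$ in
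$\|\cdot\|_{-1}$.
\end{proof}

The Hessian of $w$ need not be bounded, so its local behavior has to be
described. Let $\mathcal V$ be the set of those vertices of the polygon whose
angle is not $\pi/2$. For a box, $\mathcal V=\emptyset$. Fix $s_1>0$ such that the
sets $\Omega\cap B(V,8s_1)$, $V\in\mathcal V$, are disjoint sectors. For a given
$V$, let $\pi/\lambda$ be its angle and
$\Sigma_s:=\{x\in\Omega\,|\,s/2<|x-V|\le s\}$.

\begin{Proposition}\label{pr:corner}
For each $V\in\mathcal V$ there is $\sigma=\sigma_V\in[0,s_1/4]$, equal to zero if
the angle is acute, with the following properties. Let
$\mu(s):=\sigma^{2-\lambda}s^{\lambda-1}$ if $\sigma>0$ and $\mu:=0$ otherwise. Then,
\begin{align}
|w(x)|&\le C|x-V|^2&&\text{if }|x-V|\ge\sigma/4,\label{eq:ca}\\
|w(x)|&\ge c\mu(|x-V|)\delta(x)\ge c\delta(x)^2&&\text{if }|x-V|\le4\sigma,
\label{eq:cb}\\
\|D^2w\|_{L^4(\Sigma_s)}&\le Cs^{1/2}(1+\mu(s)/s)&&\text{if }s\le s_1.\label{eq:cc}
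\end{align}
\end{Proposition}
\begin{proof}
In polar coordinates, $w=\sum_{k\ge1}w_k(s)\sin k\lambda\vartheta$, where
$|w_k|\le C$, $w_k(0)=0$, and $|w_k''+w_k'/s-k^2\lambda^2w_k/s^2|\le C$. If
$k\lambda>2$, the maximum principle gives
\[
|w_k(s)|\le\frac{Cs^2}{k^2\lambda^2-4}+C\Big(\frac s{8s_1}\Big)^{k\lambda}.
\]
Since $\lambda>1$ and $\lambda\neq2$, the only other case is $k=1$, $\lambda<2$.
There, variation of constants gives $w_1=as^\lambda+O(s^2)$ with $|a|\le C$. Thus,
\[
w=as^\lambda\sin\lambda\vartheta+w_0,\qquad|w_0|\le Cs^2\quad(s\le4s_1),
\]
where $a=0$ for an acute angle. The function $w_0$ has a bounded Laplacian and
vanishes on the two sides. Odd reflection and scaled interior estimates give
$|\nabla w_0|\le Cs$ for $s\le2s_1$. For $s\le s_1$, they give also
$\|D^2w_0\|_{L^4(\Sigma_s)}\le Cs^{1/2}$ and $|w_0|\le Cs\delta$.

Let $\sigma=0$ if $a=0$, and $\sigma=\kappa_0|a|^{1/(2-\lambda)}$ otherwise. The
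function $s^\lambda\sin\lambda\vartheta$ is comparable to $s^{\lambda-1}\delta$.
If the constant $\kappa_0$ is small, then $\sigma\le s_1/4$ and the modulus of the
singular term is at least $2|w_0|$ for $s\le4\sigma$. All three estimates follow.
\end{proof}

A point $x\in\bar\Omega\setminus\mathcal V$ is called \emph{regular} if
$|x-V|\ge\sigma_V/2$ for all $V\in\mathcal V$. Let
$\ell(x):=c_0\min\{1,\dist(x,\mathcal V)\}$, where $c_0\le1/4$ is so small that
the faces meeting $B(x,2\ell(x))$ are mutually orthogonal. Odd reflections extend
$w$ to this ball. If $x$ is regular, the extension satisfies $|\Delta w|\le C$
and, by \eqref{eq:ca}, $|w|\le C\ell(x)^2$.

Let $A(y,r)$ be the mean of $D^2w$ over $B(y,r)$. By the Calder\'on--Zygmund
theory, the mean and the $BMO$-seminorm of $D^2w$ in $B(x,\ell(x))$ are at most
$C$. Hence, for a regular $x$ and
$B(y,r)\subset B(y',r')\subset B(x,\ell(x))$,
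\begin{equation}\label{eq:bmo}
|A(y,r)-A(y',r')|\le C\log\frac{2r'}r,\qquad
|A(x,\ell(x))|+|{\rm tr}\,A(y,r)|\le C .
\end{equation}
The John--Nirenberg and Morrey inequalities give
\begin{equation}\label{eq:taylor}
\int_{B(y,r)}|D^2(w-P)|^4\le Cr^n,\qquad
|w-P|+r|\nabla(w-P)|\le Cr^2\ \text{ in }B(y,r),
\end{equation}
where $P$ is the quadratic polynomial with $P(y)=w(y)$, $\nabla P(y)=\nabla w(y)$,
and $D^2P=A(y,r)$.

Hereafter, $\eps:=\max\{\sqrt\alpha,h\}$. Given $\Lambda>0$, a point
$x\in\bar\Omega$ is called \emph{$r$-steep} if
\[
|w(x)|\le r^2\qquad\text{and}\qquad\sup_{\Omega\cap B(x,3r)}|\nabla w|>\Lambda r .
\]
A set is $r$-separated if its points are at least $r$ apart.

\begin{Proposition}\label{pr:steep}
The constant $\Lambda$ can be fixed so that for $\eps\le r\le1$ every
$r$-separated set of $r$-steep points has at most $Cr^{1-n}$ elements. In
particular, for all $r\ge\eps$ the $r$-steep points form a set of measure at most
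$Cr$.
\end{Proposition}
\begin{proof}
Let $C_1$ be a large constant. At most $Cr^{1-n}$ of the points have
$\delta(x)\le C_1r$. Any other point $x$ is regular by \eqref{eq:cb}, and
$3r\le\min\{\ell(x),\delta(x)\}$. By \eqref{eq:bmo} and \eqref{eq:taylor},
\[
\|r^{-2}w(x+r\,\cdot)-P_0\|_{C^1(B(0,3))}\le C
\]
for a harmonic polynomial $P_0$ of degree at most two with $P_0(0)=0$. Thus,
$b:=\sup_{B(0,3)}|\nabla P_0|\ge\Lambda-C$. A nonzero polynomial of this kind takes
both signs in $B(0,1)$. By compactness, both sets $\{\pm P_0\ge cb\}\cap B(0,1)$
have measure at least $c$.

Since $\alpha\le r^2$, a large $\Lambda$ ensures that both sets
$\{\pm w>2M\alpha\}\cap B(x,r)$ have measure at least $cr^n$. By \eqref{eq:opt},
$\Theta=1$ on one of them and $\Theta=0$ on the other. Then \eqref{eq:poin} gives
$|D\Theta|(B(x,r))\ge cr^{n-1}$. The balls have bounded overlap, and Proposition
\ref{pr:bv} completes the proof.
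\end{proof}

The weight is now defined through the harmonic means of $\eps^2+|w|$,
\begin{equation}\label{eq:rho}
W_T:=\Big(\frac1{|T|}\int_T\frac1{\eps^2+|w|}\Big)^{-1},\qquad
\rho(x):=\min_T\big\{W_T^{1/2}+\dist(x,T)\big\}.
\end{equation}
Clearly, $\rho\ge\eps\ge h$, its Lipschitz constant is at most one, and
$\rho^2\le W_T$ on $T$.

\begin{Theorem}\label{th:weight}
It holds that $\|\rho^{-1}D^2w\|^2\le C/h$. If $\Omega$ has no obtuse angle, then
$\|\rho^{-1}D^2w\|^2\le C\eps^{-1}\log^2(2\eps/h)$.
\end{Theorem}
\begin{proof}
Let $\Omega_0:=\Omega\setminus\bigcup_VB(V,\sigma_V)$. Steps 1 and 2 show that
\begin{equation}\label{eq:level}
\int_{\Omega_0\cap\{\rho<r\}}|D^2w|^2\le Cr\log^2(2R),\qquad R:=r/h,\quad r\ge\eps .
\end{equation}
Integration against $2r^{-3}dr$ then gives
$\|\rho^{-1}D^2w\|_{\Omega_0}^2\le C\eps^{-1}\log^2(2\eps/h)\le C/h$. The rest of
$\Omega$, which is empty if there is no obtuse angle, is treated in Step 3.

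\emph{Step 1: a covering.} It suffices to consider $r\le c_0/3$. In each cell with
$W_T<r^2$, choose a point where $|w|$ is minimal. There, $|w|\le r^2$. Take a
maximal $r$-separated set of these points $x$. The balls $B(x,3r)$ cover
$\{\rho<r\}$, and those missing $\Omega_0$ are discarded.

The balls with $\ell(x)<3r$ lie within the distance $Cr$ from $\mathcal V$. By
\eqref{eq:cc}, they contribute at most $Cr^2$ to \eqref{eq:level}. By
\eqref{eq:caff}, the union of the balls whose centers are not $r$-steep
contributes at most $Cr$. Let $X$ be the set of the remaining centers. They are
regular, because $\sigma_V\le|x-V|+3r\le2|x-V|$. Proposition \ref{pr:steep} gives
$\#X\le Cr^{1-n}$. By \eqref{eq:bmo} and \eqref{eq:taylor}, it remains to prove that
\begin{equation}\label{eq:sum}
\sum_{x\in X}|A(x,r)|^2\le Cr^{1-n}\log^2(2R).
\end{equation}

For this, a bound for the gradient on $X$ is needed. Let $x\in X$ be chosen from
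$T$, let $P$ be the polynomial in \eqref{eq:taylor} for $B(x,h)$, and let
$b=\max_T|P|$. The Remez inequality \cite{BG} states that
$|\{|P|\le t\}\cap T|\le C|T|(t/b)^{1/2}$. Since $h^2+|P|\le C(\eps^2+|w|)$ on $T$,
\[
r^{-2}<W_T^{-1}\le C\int_0^\infty\frac{(t/b)^{1/2}}{(h^2+t)^2}\,dt
\le\frac C{hb^{1/2}} .
\]
By an inverse estimate, $h|\nabla P(x)|\le Cb$. Thus (trivially so if $b=0$),
\begin{equation}\label{eq:grad}
|\nabla w(x)|\le CR^3r,\qquad\forall x\in X .
\end{equation}

\emph{Step 2: large Hessians are rare.} As in \cite{ALS}, the idea is that a large
mean Hessian leaves little room for small gradients. Let
\[
X_K:=\{x\in X\,|\,|A(x,r)|\ge K\},\qquad S:=e^{\kappa K}r,\qquad K\ge K_0,
\]
where the constant $\kappa$ is small and the constant $K_0$ is large. If $n=1$,
then $X_K$ is empty by \eqref{eq:bmo}. Let $n\ge2$ and $y\in X_K$. By
\eqref{eq:bmo}, $K\le C\log(2\ell(y)/r)$, which implies $3S\le\ell(y)$. The matrix
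$A:=A(y,3S)$ satisfies
\[
|A|\ge K-C(1+\kappa K)\ge K/2 .
\]
By \eqref{eq:taylor}, $\sup_{B(y,3S)}|\nabla w|\ge(cK-C)S>\Lambda S$. The
reflections do not increase this supremum, so $y$ is $S$-steep. By Proposition
\ref{pr:steep}, $X_K$ is covered by $CS^{1-n}$ balls $B(y,S)$ with $y\in X_K$.

Fix such a ball. Let $x\ne x'$ be points of $X_K$ in it, and let
$t=|x-x'|\in[r,2S]$. By \eqref{eq:taylor} for $B(x,t)\subset B(y,3S)$,
\eqref{eq:bmo}, and \eqref{eq:grad},
\[
|A(x-x')|\le CR^3r+C(1+\kappa K)t .
\]
The trace of $A$ is bounded, so $A$ has two eigenvalues of modulus at least $cK$.
Let $\mathcal P$ be the orthogonal projection onto the span of the two
eigenvectors. Then $|\mathcal P(x-x')|\le CR^3r+t/2$, whence
\[
|x-x'|\le CR^3r+2|(I-\mathcal P)(x-x')| .
\]
The image of the ball under $I-\mathcal P$ is covered by $C(S/r)^{n-2}$ sets of
diameter $r$. The points of $X_K\cap B(y,S)$ mapped into one such set are
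$r$-separated and lie within $CR^3r$ of each other. There are at most $CR^9$ of
them. Consequently,
\[
\#X_K\le CS^{1-n}(S/r)^{n-2}R^9=Cr^{1-n}R^9e^{-\kappa K}.
\]
Hence $\#X_K\le Cr^{1-n}\min\{1,R^9e^{-\kappa K}\}$ for all $K>0$. Integration
against $2K\,dK$ proves \eqref{eq:sum}.

\emph{Step 3: obtuse vertices.} Let $\sigma=\sigma_V>0$, so that $1<\lambda<2$.
For $s=2^{-j}\sigma$, $j\ge0$, define $I_s:=\|\rho^{-1}D^2w\|_{\Sigma_s}^2$. By
\eqref{eq:cc},
\[
\|D^2w\|^2_{\Sigma_s}\le C\mu(s)^2,\qquad
\|D^2w\|^2_{L^4(\Sigma_s)}\le C\mu(s)^2/s .
\]
If $\sigma\le h$, then $\sum_sI_s\le C\sigma^2/h^2\le C$. Otherwise, let
\[
\tau:=h/\sigma<1,\qquad L:=\log(2/\tau),\qquad t(s):=(h\mu(s)/L)^{1/2}.
\]
Consider a cell $T\subset B(V,4\sigma)$, and let $s_T:=\max_T|x-V|\ge ch$. For
$s\le4\sigma$, the part of $T\cap\Sigma_s$ where $\delta\le\zeta$ has measure at
most $C\min\{s,h\}\min\{\zeta,h\}$. Thus, by \eqref{eq:cb},
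\[
\int_{T\cap\Sigma_s}\frac1{\eps^2+|w|}
\le C\min\{s,h\}\int_0^h\frac{d\zeta}{h^2+\mu(s)\zeta}
\le\frac{CL\min\{s,h\}}{\mu(s)} .
\]
Sum over the dyadic annuli meeting $T$. Since $s/\mu(s)$ is a positive power of
$s$, the sum is at most $CLh/\mu(s_T)$. This means that $W_T\ge c\,t(s_T)^2$.
Also, $W_T\ge h^2+c\min_T\delta^2$ by \eqref{eq:cb}. All other cells are at least
$2\sigma$ away from $B(V,\sigma)$. Distinguishing the cases $s_T\ge s/4$ and
$s_T<s/4$ in \eqref{eq:rho} gives
\[
\rho\ge c\max\big\{t(h),\,\delta,\,\min\{s,t(s)\}\big\}
\quad\text{on }\Sigma_s,\quad s\le\sigma .
\]

Note that $t(h)^2=\sigma^2\tau^\lambda/L$. The annuli with $s\le h$ contribute at
most $C\mu(h)^2/t(h)^2=CL\tau^{\lambda-2}$. There are at most $CL$ other annuli.
If $s\le t(s)$, then
\[
I_s\le C\mu(s)^2s^{-2(\lambda-1)}t(h)^{-2(2-\lambda)}
\le CL\tau^{-\lambda(2-\lambda)} .
\]
If $s>t:=t(s)$, then $\int_{\Sigma_s}\rho^{-4}\le Cst^{-3}$. H\"older's inequality
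and $t^2\le Ch\sigma$ give
\[
I_s\le C\frac{\mu(s)^2}{t^2}\Big(\frac ts\Big)^{1/2}
\le\frac{CL}\tau\Big(\frac s\sigma\Big)^{\lambda-1}
\Big(\frac ts\Big)^{(\lambda-1)/2}
\le CL\tau^{-1+(\lambda-1)/4}.
\]
All three exponents of $\tau$ exceed $-1$. Therefore,
$\sum_sI_s\le C/\tau\le C/h$.
\end{proof}

\subsection{Estimates for the error quantity}

Let $\eta:=h^2\|\rho^{-1}D^2w\|$. By Theorem \ref{th:weight}, $\eta^2\le Ch^3$.

\begin{Proposition}\label{pr:cons}
Let $\Omega_1$ be a union of cells such that $\rho\le Ch$ on all other cells.
Then, for all $\phi\in L^2(\Omega)$,
\[
|(\phi,R_hw-\pi_hw)|+\int_{\Omega_1}|\phi||w-\pi_hw|\le C\eta N(\phi),
\]
where $N(\phi)^2:=\|\phi\|_{-1,h}^2+\int_{\Omega_1}(\eps^2+|w|)\phi^2$.
\end{Proposition}
\begin{proof}
By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac{\max_T\rho^2}{|T|}\Big(\int_T|\phi|\Big)^2\le\int_T(\eps^2+|w|)\phi^2 .
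\end{equation}
Together with \eqref{eq:pi}, this bounds the integral over $\Omega_1$.

As in \cite{SZ}, choose functions $\varphi_z^*$, each supported in one cell
containing $z$, which are biorthogonal to the hat functions and satisfy
$|\varphi_z^*|\le Ch^{-n}$. Let $\tilde\phi:=\sum_z(\phi,\varphi_z)\varphi_z^*$.
Then $\phi-\tilde\phi$ is orthogonal to $V_h$, and
\[
\|\rho\tilde\phi\|^2\le Ch^{-n}\sum_z\rho(z)^2(\phi,\varphi_z)^2\le CN(\phi)^2 .
\]
Here, \eqref{eq:cs} is used for the nodes with
${\rm supp}\,\varphi_z\subset\Omega_1$, and \eqref{eq:neg} for the others, where
$\rho(z)\le Ch$. By \eqref{eq:neg} and $\rho\ge h$, also
$\|\tilde\phi\|_{-1}\le CN(\phi)$. Finally,
\[
(\phi,R_hw-\pi_hw)=(\tilde\phi,R_hw-w)+(\tilde\phi,w-\pi_hw),
\]
and these terms are bounded by Proposition \ref{pr:dual} and \eqref{eq:pi}.
\end{proof}

In the next theorem, the cost is not allowed to fall below $h^2$, which is the
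usual scaling of penalty methods for obstacle problems \cite{Scholz}. The control
$u$ and the quantity $\err$ still refer to the original cost $\alpha$.

\begin{Theorem}\label{th:main}
Under the assumptions of Section \ref{se:mod}, let $\alpha\in[0,1]$,
$\beta=\max\{\alpha,h^2\}$, and $u_h=u_h^\beta$. Then,
\[
\err^2(u_h)+\beta\|u-u_h\|^2\le Ch^3 .
\]
In particular, $\|u-u_h\|\le Ch^{1/2}$. If $\Omega$ has no obtuse angle, then
$h^3$ can be replaced by $h^4\beta^{-1/2}\log^2(2\beta/h^2)$.
\end{Theorem}
\begin{proof}
Note that $\beta=\eps^2$. Let $\phi=u_h-u$ and
\[
D:=\|\phi\|_{-1,h}^2+\beta\|\phi\|^2+\int_\Omega|m||\phi| .
\]
By \eqref{eq:opt}, $m\phi=-|m||\phi|$. Thus, \eqref{eq:basic} reads
\[
D\le(\phi,R_hw-\pi_hw)+(\phi,\pi_hw-w)-(\beta-\alpha)(\phi,\chi).
\]
Apply Proposition \ref{pr:cons} with $\Omega_1=\bar\Omega$. Since
$|w|\le|m|+2M\beta$ and $|\phi|\le2M$, it holds that $N(\phi)^2\le CD$. The first
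two terms are therefore at most $C\eta D^{1/2}$. The last term is present only if
$\alpha<\beta=h^2$. In that case, \eqref{eq:bvapp} and Proposition \ref{pr:bv} give
\[
h^2|(\phi,\chi)|\le h^2\|\phi\|_{-1,h}\|\nabla\pi_h\chi\|
+h^2\|\phi\|\|\chi-\pi_h\chi\|\le Ch^{3/2}D^{1/2}.
\]
Hence, $D\le C\eta^2$ if $\alpha\ge h^2$, and $D\le C(\eta^2+h^3)$ otherwise. By
\eqref{eq:neg} and \eqref{eq:err}, $\err^2(u_h)+\beta\|\phi\|^2\le CD$. Theorem
\ref{th:weight} gives both claims.
\end{proof}

If the cost is left unchanged, the term $h^2\|\phi\|^2$ is no longer available.
The sign condition \eqref{eq:opt} takes its place.

\begin{Theorem}\label{th:pure}
Under the assumptions of Section \ref{se:mod}, let $\alpha\in[0,1]$ and let $u_h$
be any minimizer of $J_h^\alpha$ over $\Uad$. Then,
\[
\|\nabla(y^h(u_h)-R_hy(u))\|\le Ch^{3/2},\qquad\|u-Q_hu_h\|\le Ch^{1/2}.
\]
\end{Theorem}
\begin{proof}
Let $\phi=u_h-u$. The first norm equals $\|\phi\|_{-1,h}$. The second estimate
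follows from the first one and \eqref{eq:bvapp}, since
$h\|Q_h\phi\|\le C\|\phi\|_{-1,h}$ by \eqref{eq:neg}. In view of Theorem
\ref{th:main}, assume that $\alpha<h^2$, so that $\eps=h$.

Let $r=(2M+1)^{1/2}h$. Call a cell \emph{flat} if $|w|\le(1+3\Lambda)r^2$ on
$\omega_T$, and let $\Omega_1$ be the union of the other cells. On flat cells,
$\rho\le Ch$. Define
\[
D:=\|\phi\|_{-1,h}^2+\alpha\|\phi\|^2+\int_{\Omega_1}|m||\phi| .
\]
A point $x\in\Omega_1$ with $|w(x)|\le r^2$ is $r$-steep, since otherwise every
cell containing it would be flat. By Proposition \ref{pr:steep}, these points form
a set of measure at most $Ch$. In the rest of $\Omega_1$, it holds that
$h^2+|w|\le C|m|$. Thus, $N(\phi)^2\le C(D+h^3)$. By \eqref{eq:basic},
\begin{multline*}
D\le(\phi,R_hw-\pi_hw)+\int_{\Omega_1}\phi(\pi_hw-w)\\
+\alpha\int_{\Omega\setminus\Omega_1}\phi(\pi_h\chi-\chi)
+\int_{\Omega\setminus\Omega_1}\phi\,\pi_hm .
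\end{multline*}
By Proposition \ref{pr:cons} and \eqref{eq:bvapp}, the first three terms are at
most $Ch^{3/2}(D+h^3)^{1/2}$.

Let $T$ be flat. For almost all $x\in T$ and $y\in\omega_T$,
\[
m(y)\phi(x)\le Ch^2|\Theta(x)-\Theta(y)| .
\]
Indeed, $|m(y)|\le Ch^2$. If $m(y)>0$, then $\Theta(y)=1$ and
$\phi(x)\le\psi_+(x)-u(x)\le2M(1-\Theta(x))$. The case $m(y)<0$ is symmetric. The
definition of $\pi_h$ and \eqref{eq:poin} give
$\int_T\phi\,\pi_hm\le Ch^3|D\Theta|(\Omega\cap B(x_T,3h))$, where $x_T\in T$.
Summing over the flat cells bounds the fourth term by $Ch^3$. Hence, $D\le Ch^3$.
\end{proof}

\begin{Remark}
For $\alpha=0$, the functions $w$ and $w_h=R_hG(g-u_h)$ minimize the two-phase
obstacle functional
\[
\tfrac12\|\nabla q\|^2-(g,q)+\int_\Omega\max\{\psi_-q,\psi_+q\}
\]
over $H^1_0(\Omega)$ and $V_h$, respectively. Theorem \ref{th:pure} states that
$\|\nabla(w_h-R_hw)\|\le Ch^{3/2}$ and that the averaged multiplier converges in
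$L^2$ with order $1/2$. The latter is determined by $w_h$, since
$(u_h,\varphi_z)=(g,\varphi_z)-(\nabla w_h,\nabla\varphi_z)$.
\end{Remark}

\section{Examples and two-sided bounds}\label{se:ex}

\subsection{Examples}

The orders in Theorem \ref{th:main} are attained on every sufficiently fine mesh,
already for polynomial $g$ and constant bounds. No other choice of $\beta>0$
improves them.

\begin{Proposition}\label{pr:sharp}
Let $\Omega=(-2,2)^n$, $\alpha=0$, $u^d=0$, $\psi_-=-240$, $\psi_+=1$, and
\[
g=1+4nt^2-4(n+2)|x|^2 .
\]
For every mesh with sufficiently small $h$ there is $t\in[1/2,1]$ such that
\[
\err^2(\Pi\xi)\ge ch^3,\qquad\|u-\xi\|\ge\|u-\Pi\xi\|\ge ch^{1/2},
\qquad\forall\xi\in V_h .
\]
\end{Proposition}
\begin{proof}
Let $u=1$ for $|x|<t$ and $u=g$ elsewhere. This control is admissible, and
$w=(t^2-|x|^2)_+^2$. It satisfies \eqref{eq:opt}, so it is optimal. It jumps by
$8t^2$ across the sphere $|x|=t$.

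Each cell contains a ball $B(x_T,\gamma h)$, and at least $ch^{-n}$ of the centers
satisfy $0.6<|x_T|<0.9$. Averaging over $t$ gives a value for which at least
$ch^{1-n}$ centers are within $\gamma h/2$ of the sphere. Each of the
corresponding cells contains a ball $B$ of radius $\gamma h/2$ centered on the
sphere.

Rescale $B$ to the unit ball. Up to $O(h)$, the function $u$ becomes a step
function, equal to $1$ on a half ball and to a number in $[-7,-1]$ on the other
half. These step functions form a compact set in $L^2$. The closure of the set of
truncated affine functions is also compact. Its elements are continuous or take
only the values $\psi_\pm$, depending on whether the coefficients of an
approximating sequence stay bounded. The two sets are disjoint, so they have a
positive distance both in $L^2$ and in $H^{-1}$. Scaling back gives
\[
\|u-\Pi\xi\|_B^2\ge ch^n,\qquad\|u-\Pi\xi\|_{H^{-1}(B)}^2\ge ch^{n+2}.
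\]
Summation over the disjoint balls and \eqref{eq:err} complete the proof.
\end{proof}

\begin{Example}
The refined bound in Theorem \ref{th:main} is sharp up to the logarithm. Let
$\Omega=(0,1)$, $g=1$, $u^d=0$, $\psi_\pm=\pm2$, and $h^2\le\alpha\le1$. Then,
\[
u(x)=1-\frac{\cosh((x-1/2)/\sqrt\alpha)}{\cosh(1/(2\sqrt\alpha))},\qquad
-u''(x)\ge\alpha^{-1}e^{-x/\sqrt\alpha}.
\]
In every cell, $u_h$ is affine on an interval of length at least $|T|/3$. Thus,
$\|u-u_h\|_T^2\ge ch^5\alpha^{-2}$ for each of the at least $\sqrt\alpha/h$ cells
meeting $(0,\sqrt\alpha)$. It follows that $\err^2(u_h)\ge ch^4\alpha^{-1/2}$.
\end{Example}

\begin{Example}
Let $\Omega=(0,1)$, $y^d=x(1-x)$, $f=2$, $u^d=0$, and $\psi_\pm=\pm1$, so that
$g=u=0$. Consider the control with the values $1$, $-1$, and $1$ on the first
quarter, the middle half, and the last quarter of each cell. It is orthogonal to
$V_h$, so it minimizes $J_h^0$, but its distance from $u$ is one. Hence, $Q_h$
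cannot be omitted from Theorem \ref{th:pure} for $\alpha=0$. Whether it can be
omitted for $0<\alpha<h^2$ is not decided here.

The lower bound in \cite{Mali} uses the control
$\hat v(q)=\Pi(u^d+(y^d-q)/\alpha)$. The formula for $u_h^\alpha$ has $R_hy^d$ in
place of $y^d$, and this difference matters. For the data above and any $q\in V_h$,
$|y^d-q|\ge ch^2$ on half of each cell. Thus, $\|\hat v(q)-u\|\ge c$ for
$0<\alpha\le h^2$.
\end{Example}

\subsection{Two-sided bounds}

The computable bounds of \cite{Mali} are built from the minorant
$\underline J(v,q)$, which equals $J(v)-\|\nabla(y(v)-q)\|^2$, and from a majorant
$\overline J(v)\ge J(v)$, whose free arguments are suppressed here. They are
\[
\underline{\err}^2(v)=\underline J(v,q)-\overline J(v_2),\qquad
\overline{\err}^2(v)=\overline J(v)-\inf_{v'\in\Uad}\underline J(v',q_2),
\]
where $v_2\in\Uad$. Let $E_h:=\|\nabla(y(u)-R_hy(u))\|$.

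\begin{Proposition}
Let $u_h$ be as in Theorem \ref{th:main}, let $q,q_2\in V_h$, and assume that
$E_h\ge c_1h$ with $c_1>0$. Then, for $h\le c\,c_1^2$,
\[
\underline{\err}^2(u_h)<0,\qquad
\overline{\err}^2(u_h)\ge c\,c_1^2h^{-1}\err^2(u_h).
\]
\end{Proposition}
\begin{proof}
By Theorem \ref{th:main}, $e:=\err(u_h)\le Ch^{3/2}<E_h/2$. By \eqref{eq:err},
$\|\nabla(y(u_h)-q)\|\ge E_h-e$. Since $\overline J(v_2)\ge J(u)$, it follows that
$\underline{\err}^2(u_h)\le e^2-(E_h-e)^2<0$. The choice $v'=u$ gives
$\overline{\err}^2(u_h)\ge E_h^2$, which proves the second claim.
\end{proof}

Negative lower bounds were observed in \cite{Mali} for inexact iterates. By the
proposition, they persist even if the discrete problem is solved exactly and the
majorant has no gap. To certify the order $h^3$, the auxiliary states $q$ and
$q_2$ must be taken from a richer space than the one that produced the control.

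\begin{thebibliography}{99}

\bibitem{ALS} J.~Andersson, E.~Lindgren, and H.~Shahgholian. Optimal regularity
for the no-sign obstacle problem. {\em Comm. Pure Appl. Math.}, 66:245--262, 2013.

\bibitem{BV} F.~Bozorgnia and J.~Valdman. A FEM approximation of a two-phase
obstacle problem and its a posteriori error estimate. arXiv:1606.01020, 2016.

\bibitem{BK} H.~Brezis and D.~Kinderlehrer. The smoothness of solutions to
nonlinear variational inequalities. {\em Indiana Univ. Math. J.}, 23:831--844, 1974.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for
polynomials in $n$ variables. {\em Math. USSR Izv.}, 7:345--356, 1973.

\bibitem{BHL} E.~Burman, P.~Hansbo, and M.~Larson. Augmented Lagrangian finite
element methods for contact problems. arXiv:1609.03326, 2016.

\bibitem{BCM} G.~Buttazzo, J.~Casado-D\'iaz, and F.~Maestre. On the regularity of
optimal potentials in control problems governed by elliptic equations.
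arXiv:2302.02360, 2023.

\bibitem{Caffarelli} L.~A. Caffarelli. A remark on the Hausdorff measure of a free
boundary, and the convergence of coincidence sets. {\em Boll. Un. Mat. Ital. A},
18:109--113, 1981.

\bibitem{Carstensen} C.~Carstensen. Quasi-interpolation and a posteriori error
analysis in finite element methods. {\em M2AN Math. Model. Numer. Anal.},
33:1187--1202, 1999.

\bibitem{CN} Z.~Chen and R.~H. Nochetto. Residual type a posteriori error
estimates for elliptic obstacle problems. {\em Numer. Math.}, 84:527--548, 2000.

\bibitem{DH} N.~von Daniels and M.~Hinze. Variational discretization of a
control-constrained parabolic bang-bang optimal control problem.
arXiv:1707.01454, 2017.

\bibitem{DeH} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic
control problems with bang-bang controls. {\em Comput. Optim. Appl.},
51:931--939, 2012.

\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner. Quasi-best
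approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

\bibitem{Grisvard} P.~Grisvard. {\em Elliptic problems in nonsmooth domains}.
Pitman, Boston, 1985.

\bibitem{HKP} D.~Hafemeyer, C.~Kahle, and J.~Pfefferer. Finite element error
estimates in $L^2$ for regularized discrete approximations to the obstacle
problem. arXiv:1811.09260, 2018.

\bibitem{Hinze} M.~Hinze. A variational discretization concept in control
constrained optimization: the linear-quadratic case. {\em Comput. Optim. Appl.},
30:45--61, 2005.

\bibitem{Jork} N.~Jork. Finite element error analysis of affine optimal control
problems. Research Report 2023-01, TU Wien, 2023.

\bibitem{Mali} O.~Mali. Error estimates for a certain class of elliptic optimal
control problems. arXiv:1410.8348, 2014.

\bibitem{NS} J.~A. Nitsche and A.~H. Schatz. Interior estimates for Ritz--Galerkin
methods. {\em Math. Comp.}, 28:937--958, 1974.

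\bibitem{RV} S.~Repin and J.~Valdman. Error identities for variational problems
with obstacles. arXiv:1702.08689, 2017.

\bibitem{Scholz} R.~Scholz. Numerical solution of the obstacle problem by the
penalty method. {\em Computing}, 32:297--306, 1984.

\bibitem{SZ} L.~R. Scott and S.~Zhang. Finite element interpolation of nonsmooth
functions satisfying boundary conditions. {\em Math. Comp.}, 54:483--493, 1990.

\bibitem{Wachsmuth} D.~Wachsmuth. Robust error estimates for regularization and
discretization of bang-bang control problems. {\em Comput. Optim. Appl.},
62:271--289, 2015.

\bibitem{Weiss} G.~S. Weiss. An obstacle-problem-like equation with two phases:
pointwise regularity of the solution and an estimate of the Hausdorff dimension of
the free boundary. {\em Interfaces Free Bound.}, 3:121--128, 2001.

\end{thebibliography}
\end{document}
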